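# A steepest descent method converging to efficient points in convex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graña Drummond and Svaiter proved that their steepest descent method, run with scalarization compatible directions, converges to a weakly efficient point when the objective $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $K$-convex and $K$-complete. The limit need not be efficient. Under the same hypotheses, and for every closed convex pointed cone $K$ with nonempty interior, we show that a modification of the method converges from every starting point to a properly efficient point. The modification is an automatically tuned dilation of the cone. It lets the objective values increase, by a total amount that does not exceed a prescribed $\eta>0$. An example shows that some increase is unavoidable for methods of this form.

The main tool is a characterization: a $K$-convex map on $\mathbb R^n$ is $K$-complete if and only if $F(\mathbb R^n)+K$ is closed and an efficient point exists. For locally Lipschitz Jacobians, we also prove that the distance to the efficient frontier is $O(1/k)$ if the sublevel sets are bounded, and that convergence is linear if a single scalarization is strongly convex.

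*Keywords:* Vector optimization; Steepest descent; Proper efficiency; $K$-convexity; $K$-completeness; Dilating cones

## 1. Introduction

A point is *efficient* for a multicriteria problem if no objective can be improved without making another one worse. It is *weakly efficient* if the objectives cannot all be improved at once. The second notion is much less demanding. For the objectives $x_1^2$ and $x_1^2+x_2^2$, every point of the line $x_1=0$ is weakly efficient, whereas only the origin is efficient.

Fliege and Svaiter [7] introduced a steepest descent method for multicriteria problems, and Graña Drummond and Svaiter [10] extended it to the order induced by a general cone $K$. The problem posed in [10] is to find an efficient point. The main result there, Theorem 6.3, assumes that the objective is $K$-convex and $K$-complete and that the directions are scalarization compatible. It concludes that the iterates converge to a *weakly* efficient point. In the example above, the exact method never changes $x_2$, so a stronger conclusion is false for that method.

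The theorem has been extended to constrained problems [9], quasiconvex objectives [2] and Riemannian manifolds [17], and complemented with convergence rates [8,16]. Without strict or strong convexity, these results also concern weak efficiency or criticality.

Efficient points have been reached by other means. Scalarizations that are strictly monotone yield them, provided that the scalar problem has a solution [13]. Bonnel, Iusem and Svaiter [3] gave an instance of their proximal method whose limit is efficient, under $K$-convexity and $K$-completeness. This is the closest result we know, but each of its iterations solves a nonlinear program constrained to the current sublevel set. For an explicit method in the componentwise order, Quinton and Rey [14] proved that the objective values converge to the Pareto front. Their assumptions include Lipschitz gradients and boundedness of the weights generated during the run.

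The purpose of this paper is to replace "weakly efficient" by "properly efficient" in [10, Theorem 6.3] *without adding any hypothesis on the objective or on the cone*. An iteration still consists of one Jacobian evaluation, one direction subproblem of the same size, and Armijo backtracking. The only change is that step $k$ is computed for a slightly dilated cone, and the dilation is decreased by an explicit rule. The values are then no longer exactly monotone, but their total increase is at most a number $\eta>0$ chosen by the user.

Several ingredients are known. Dilating cones go back to Henig [11]. For the nonnegative orthant and a fixed dilation, our direction is, up to scaling, the one used by Xiao, Ban and Ji [18], who study stationarity in stochastic problems. Selection by a slowly vanishing term is familiar in hierarchical minimization [5], and the quasi-Fejér argument comes from [4,10].

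The main difficulty lies elsewhere. $K$-completeness concerns only exactly monotone sequences of objective values, so on its face it says nothing about our iterates. We prove that, for $K$-convex maps on $\mathbb R^n$, it is equivalent to compactness of the sections of $F(\mathbb R^n)+K$. To our knowledge this characterization is new, as is the resulting convergence theorem.

Section 2 fixes the notation, and Section 3 presents the method. Section 4 proves the characterization of $K$-completeness. Section 5 contains the main result, Theorem 5.3, and Section 6 gives convergence rates. Section 7 shows by examples that the features of the method are needed. Section 8 closes with some remarks.

## 2. Basic definitions

Let $K\subset\mathbb R^m$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its positive polar cone. We write $u\preceq v$ if $v-u\in K$, and $u\prec v$ if $v-u\in\operatorname{int}K$. A sequence $\{y^k\}$ is *$K$-decreasing* if $y^{k+1}\preceq y^k$ for all $k$. A map $H$ on a convex set is *$K$-convex* if $\langle w,H\rangle$ is convex for each $w\in K^*$. Its epigraph is the convex set $\operatorname{epi}H=\{(x,y)\mid H(x)\preceq y\}$.

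Throughout, $F:\mathbb R^n\to\mathbb R^m$ is $K$-convex and continuously differentiable, with Jacobian $JF$. Put

$$S(x)=\{z\in\mathbb R^n\mid F(z)\preceq F(x)\},\qquad Y=F(\mathbb R^n)+K .$$

Both sets are convex. A point $x^*$ is called

- a *weak $K$-minimizer* if no $z$ satisfies $F(z)\prec F(x^*)$;
- a *$K$-minimizer*, or efficient point, if $F$ is constant on $S(x^*)$;
- a *proper $K$-minimizer* if it minimizes $\langle w,F\rangle$ for some $w\in\operatorname{int}K^*$.

Each property implies the preceding one, and the last is the usual form of proper efficiency for convex problems. A point $x$ is *$K$-critical* if no $v$ satisfies $JF(x)v\prec0$.

The hypothesis of [10], known as $K$-completeness (see also [12]), is the following.

**A1.** For every $K$-decreasing sequence $\{y^k\}\subset F(\mathbb R^n)$ there is $\bar x$ with $F(\bar x)\preceq y^k$ for all $k$.

As in [10], fix a compact set $C\not\ni0$ whose convex hull $\widetilde C$ generates the cone $K^*$. Then $0\notin\widetilde C$. Define

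$$\varphi(y)=\max_{w\in C}\langle w,y\rangle,\qquad \Lambda=\max_{w\in C}\|w\| .$$

We have $\varphi(y)\le0$ if and only if $y\preceq0$, and $\varphi(y)<0$ if and only if $y\prec0$. Fix $e\in\operatorname{int}K$ with $\min_{w\in C}\langle w,e\rangle=1$. For $\eta\geq0$, the inequality $\varphi(y)\le\eta$ implies $y\preceq\eta e$. A direction of the form $-JF(x)^tw$ with $w\in\widetilde C$ is *scalarization compatible* at $x$.

Since $K$ is pointed, we can also fix $\bar w\in\widetilde C\cap\operatorname{int}K^*$. We set $g=\langle\bar w,F\rangle$. There is $\kappa>0$ such that

$$\langle\bar w,b\rangle\ge\kappa\|b\|\qquad\text{for all }b\in K. \tag{1}$$

The convex function $g$ need not be bounded below. For $K=\mathbb R^m_+$ one may take the canonical basis as $C$, and $\bar w=(1/m,\dots,1/m)$.

We use the following standard facts from [15, Sections 6, 8 and 10]. Here $D$ is a nonempty convex set.

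- **(F1)** If $x\in\operatorname{ri}D$ and $x'\in\operatorname{cl}D$, then $[x,x')\subset\operatorname{ri}D$. A point $x\in D$ belongs to $\operatorname{ri}D$ if and only if every segment of $D$ ending at $x$ can be prolonged beyond $x$ within $D$.
- **(F2)** Recession directions of $\operatorname{cl}D$ are recession directions of $\operatorname{ri}D$. A nonempty closed convex set is bounded if and only if its recession cone is $\{0\}$. The recession cone of a nonempty intersection of closed convex sets is the intersection of their recession cones.
- **(F3)** A finite convex function on a relatively open convex set is continuous. If a finite convex function on $\mathbb R^n$ has one nonempty bounded sublevel set, then all its sublevel sets are bounded.

As $K^*$ spans $\mathbb R^m$, a $K$-convex map $H$ on a relatively open convex set $D$ is continuous. Hence

$$x\in D,\quad (x,y)\in\operatorname{cl}\operatorname{epi}H\quad\Longrightarrow\quad H(x)\preceq y. \tag{2}$$

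## 3. The dilated $K$-steepest descent method

For $\varepsilon\in[0,1]$ define

$$C_\varepsilon=(1-\varepsilon)\widetilde C+\varepsilon\bar w,\qquad
\varphi_\varepsilon(y)=\max_{w\in C_\varepsilon}\langle w,y\rangle=(1-\varepsilon)\varphi(y)+\varepsilon\langle\bar w,y\rangle .$$

The function $\varphi_\varepsilon$ is sublinear and nondecreasing with respect to $\preceq$. The cone $\{y\mid\varphi_\varepsilon(-y)\le0\}$ is a dilation of $K$. We have $C_\varepsilon\subset\operatorname{int}K^*$ for $\varepsilon>0$. Moreover, if $\varepsilon'\le\varepsilon$, then

$$\bar w\in C_\varepsilon\subset C_{\varepsilon'}\subset\widetilde C,\qquad
\langle\bar w,\cdot\rangle\le\varphi_\varepsilon\le\varphi_{\varepsilon'}\le\varphi. \tag{3}$$

**Algorithm D** (*Dilated $K$-steepest descent method*).

1. Choose $\beta\in(0,1)$ and $x^0\in\mathbb R^n$. Set $\varepsilon_{-1}=1/2$ and $k=0$.
2. Choose $\varepsilon_k\in[0,\varepsilon_{k-1}]$.
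3. If $JF(x^k)^tw=0$ for some $w\in C_{\varepsilon_k}$, stop.
4. Find $w^k\in C_{\varepsilon_k}$ such that $v^k=-JF(x^k)^tw^k$ satisfies
$$\varphi_{\varepsilon_k}(JF(x^k)v^k)\le-\tfrac12\|v^k\|^2. \tag{4}$$
5. Let $t_k$ be the largest $t\in\{1,1/2,1/4,\dots\}$ such that
$$\varphi_{\varepsilon_k}\big(F(x^k+tv^k)-F(x^k)-\beta tJF(x^k)v^k\big)\le0 .$$
6. Set $x^{k+1}=x^k+t_kv^k$, increase $k$ by one and go to step 2.

By (3), all the directions are scalarization compatible. When $\varepsilon_k=0$, condition (4) holds for every $\sigma$-approximate steepest descent direction in the sense of [10]. Thus the runs covered by [10, Theorem 6.3] are runs of Algorithm D with $\varepsilon_k\equiv0$.

**Lemma 3.1.** *Algorithm D is well defined, and its iterates satisfy*

$$g(x^{k+1})-g(x^k)\le\varphi_{\varepsilon_k}\big(F(x^{k+1})-F(x^k)\big)\le-\tfrac\beta2t_k\|v^k\|^2, \tag{5}$$

$$\varphi_{\varepsilon_j}\big(F(x^k)-F(x^j)\big)\le0\qquad\text{for }j\le k. \tag{6}$$

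**Proof.** Suppose that $w^k$ minimizes $\|JF(x^k)^tw\|$ on $C_{\varepsilon_k}$. The optimality condition gives $\langle w,JF(x^k)v^k\rangle\le-\|v^k\|^2$ for all $w\in C_{\varepsilon_k}$. So step 4 can be carried out. Any direction it returns is nonzero, by step 3.

Put $\omega_k(t)=\max_{0\le s\le t}\|JF(x^k+sv^k)-JF(x^k)\|$. By sublinearity and (4),

$$\varphi_{\varepsilon_k}\big(F(x^k+tv^k)-F(x^k)-\beta tJF(x^k)v^k\big)\le t\|v^k\|\Big(\Lambda\omega_k(t)-\tfrac{1-\beta}2\|v^k\|\Big). \tag{7}$$

The right side is negative for small $t>0$, so step 5 terminates.

Inequality (5) follows from (3), (4) and step 5. For $i\ge j$, (3) and (5) give $\varphi_{\varepsilon_j}(F(x^{i+1})-F(x^i))\le0$. Summation and sublinearity yield (6). □

Property (6) is the reason for requiring $\{\varepsilon_k\}$ to be nonincreasing: every later iterate improves on $x^j$ in the order used at step $j$.

We now specify step 2.

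**Rule R.** Fix $\eta>0$ and $\gamma\in[0,1]$, and set $\lambda_{-1}=1/2$. At iteration $k$ compute

$$r_k=1+g(x^0)-g(x^k),\qquad s_k=r_k+\Lambda^2\|JF(x^k)\|^2,\qquad T_k=\sum_{j<k}t_j,$$

$$\lambda_k=\min\Big\{\lambda_{k-1},\frac{\eta}{2r_ks_k}\Big\},\qquad \varepsilon_k=\frac{\lambda_k}{(1+T_k)^\gamma}.$$

By (5), $r_k\ge1$. Hence the $\varepsilon_k$ are positive and nonincreasing. The basic choice is $\gamma=0$. A positive $\gamma$ makes the dilation vanish asymptotically whenever $\sum t_k=\infty$.

**Lemma 3.2.** *Under Rule R,*

$$\sum_k\max\big\{0,\varphi(F(x^{k+1})-F(x^k))\big\}\le\eta. \tag{8}$$

*In particular, $\varphi(F(x^k)-F(x^j))\le\eta$ and $F(x^k)\preceq F(x^j)+\eta e$ whenever $j\le k$.*

**Proof.** By (5) and convexity of $g$,

$$0\le r_{k+1}-r_k\le t_k\|\nabla g(x^k)\|\,\|v^k\|\le\Lambda^2\|JF(x^k)\|^2 .$$

Thus $r_{k+1}\le s_k$. Using $\varphi_{\varepsilon_k}(F(x^{k+1})-F(x^k))\le0$ and $\varepsilon_k\le\lambda_k\le1/2$, we get

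$$\varphi(F(x^{k+1})-F(x^k))\le\frac{\varepsilon_k}{1-\varepsilon_k}(r_{k+1}-r_k)\le\eta\Big(\frac1{r_k}-\frac1{r_{k+1}}\Big).$$

The last terms are nonnegative and their sum is at most $\eta/r_0=\eta$. The remaining assertions follow by sublinearity of $\varphi$. □

## 4. $K$-completeness of $K$-convex maps

The aim of this section is to show that A1 forces $Y$ to be closed, with compact sections $Y\cap(y-K)$. Differentiability is not used.

The result depends on $F$ being defined on the whole space. For instance, take $K=\mathbb R^2_+$ and the linear map $(u,s)\mapsto(-u,u)$ on the closed convex set $\{u>0,\ us\ge1\}$. All $K$-decreasing sequences of its values are constant, but its image plus $K$ is not closed.

To apply A1, we must turn sequences of values that merely approach a point into exactly decreasing ones. This is possible near points where $F$ can be increased slightly in all relevant directions. The other points will be handled by induction.

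Call a nonempty convex set $X\subset\mathbb R^n$ *stable* if $S(x)\subset X$ for all $x\in X$. For such a set, write

$$X^\circ=\operatorname{ri}X,\qquad Y_X=F(X)+K,\qquad M(X)=\operatorname{span}\{F(x)-F(x')\mid x,x'\in X\}.$$

A point $z\in X^\circ$ is *singular in $X$* if $z\in\operatorname{ri}X'$ for some stable $X'\subset X$ with $\dim M(X')<\dim M(X)$. Otherwise $z$ is *regular in $X$*.

**Lemma 4.1.** *Let $X$ be stable, let $z\in X^\circ$ be regular in $X$, and let $\delta>0$. There are $\tilde z\in X$ and $\rho>0$ such that $\|\tilde z-z\|<\delta$ and*

$$F(z)+u\preceq F(\tilde z)\qquad\text{for all }u\in M(X)\text{ with }\|u\|\le\rho .$$

**Proof.** For $b\in K$ define

$$X_b=\{x\in X\mid F(x)-F(z)\preceq\mu b\text{ for some }\mu\ge0\},$$

$$L_b=\{u\in\mathbb R^m\mid-\mu b\preceq u\preceq\mu b\text{ for some }\mu\ge0\}.$$

The set $X_b$ is stable and contains $z$. The set $L_b$ is a subspace containing $b$.

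Write $b(h)=F(z+h)-F(z)$. Call $h$ *admissible* if

$$\|h\|<\delta,\qquad z+h\in X^\circ,\qquad b(h)\in K,\qquad z-\theta h\in X_{b(h)}\ \text{ for some }\theta>0 .$$

The vector $0$ is admissible. Choose an admissible $h$ for which $\dim L_{b(h)}$ is maximal, with a corresponding $\theta$, and put $b=b(h)$. Note that $z+h\in X_b$.

Take any $a\in X_b$. Set $u=F(a)-F(z)$, so that $u\preceq\mu b$ for some $\mu\geq0$. For $\tau>0$ let $h_\tau=h+\tau(z+h-a)$. By $K$-convexity,

$$(1+\tau)b\preceq b(h_\tau)+\tau u. \tag{9}$$

For small $\tau$ we therefore have $b/2\preceq b(h_\tau)$. It follows that $b(h_\tau)\in K$, $X_b\subset X_{b(h_\tau)}$ and $L_b\subset L_{b(h_\tau)}$. For small $\tau$ we also have $\|h_\tau\|<\delta$ and $z+h_\tau\in X^\circ$. Finally, for small $\theta'>0$, the point

$$z-\theta'h_\tau=z-\theta'(1+\tau)h+\theta'\tau(a-z)$$

is a convex combination of $z$, $z-\theta h$ and $a$, and so lies in $X_b$. Thus $h_\tau$ is admissible.

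By maximality, $L_{b(h_\tau)}=L_b$. Hence $b(h_\tau)\preceq\mu'b$ for some $\mu'\ge0$. This has two consequences. First, $z+h_\tau\in X_b$. Second, (9) gives $-\mu'b\preceq\tau u$, so $u\in L_b$.

Since $a\in X_b$ was arbitrary, the first consequence and (F1) show that $z+h\in\operatorname{ri}X_b$. As $z-\theta h\in X_b$, (F1) then gives $z\in\operatorname{ri}X_b$. The second consequence shows that $M(X_b)\subset L_b$. By regularity of $z$,

$$M(X)=M(X_b)\subset L_b .$$

Applying the definition of $L_b$ to a basis of $M(X)$, we find $\rho>0$ such that $u\preceq b$ for all $u\in M(X)$ with $\|u\|\le\rho$. Take $\tilde z=z+h$. □

**Lemma 4.2.** *Assume A1. Let $X$ be stable and let $\{p_k\}_{k\geq1}$ be $K$-decreasing. Suppose that each $p_k$ is a limit of values $F(z)$ with $p_k\preceq F(z)$ and $z$ regular in $X$. Then there is $\bar x$ with $F(\bar x)\preceq p_k$ for all $k$.*

**Proof.** Set $\rho_0=1$. By Lemma 4.1 and continuity of $F$, we can choose successively $\tilde z_k\in X$ and $\rho_k>0$ such that

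$$\|F(\tilde z_k)-p_k\|\le\min\{1/k,\rho_{k-1}\},$$

$$p_k+u\preceq F(\tilde z_k)\qquad\text{for all }u\in M(X)\text{ with }\|u\|\le\rho_k .$$

Each $p_k$ lies in the affine hull of $F(X)$, so $u_k=F(\tilde z_k)-p_k$ belongs to $M(X)$. Therefore

$$F(\tilde z_{k+1})=p_{k+1}+u_{k+1}\preceq p_k+u_{k+1}\preceq F(\tilde z_k).$$

By A1 there is $\bar x$ such that $F(\bar x)\preceq F(\tilde z_l)\preceq p_k+u_l$ whenever $l\ge k$. Let $l\to\infty$. □

The next proof takes successive limits along recession directions, a device known from scalar convex analysis (see [1,6]). Only part (i), with $X=\mathbb R^n$, is needed later. Part (ii) makes the induction work.

**Proposition 4.3.** *Assume A1, and let $X$ be stable.*

(i) *The set $\operatorname{cl}Y_X\cap(y-K)$ is compact for every $y$. Moreover, there are a subspace $N\subset\mathbb R^n$ and a $K$-convex map $R$ on $D=X^\circ+N$, invariant under translations by $N$, such that*

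- (R1) *$R(z)\preceq F(z)$ for all $z\in X^\circ$;*
- (R2) *$R(x)\in\operatorname{cl}F\big((x+N)\cap X^\circ\big)$ for all $x\in D$;*
- (R3) *$R(D)\subset Y$;*
- (R4) *for each $p\in\operatorname{cl}Y_X$ there is $q$ with $(q,p)\in\operatorname{cl}\operatorname{epi}R$.*

(ii) *If $G:X^\circ\to\operatorname{cl}Y_X$ is $K$-convex and $G\preceq F$ on $X^\circ$, then $G(X^\circ)\subset Y$.*

**Proof.** We use induction on $\dim M(X)$, and assume (ii) for all stable sets $X'$ with $\dim M(X')<\dim M(X)$. If $\dim M(X)=0$, there are no such sets and no singular points. We shall use the elementary implication

$$p\in Y,\quad p\preceq F(z)\quad\Longrightarrow\quad p\in F(S(z))+K. \tag{10}$$

*Step 1: singular points.* Let $H$ be $K$-convex on $X^\circ$, and suppose that

$$H(z)\preceq F(z)\quad\text{and}\quad H(z)\in\operatorname{cl}\big(F(S(z))+K\big)\qquad\text{for all }z\in X^\circ. \tag{11}$$

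We claim that $H(z)\in Y$ at every singular point $z$.

Let $X'$ be as in the definition of singularity. Since $X'\subset X$ meets $X^\circ$, (F1) gives $\operatorname{ri}X'\subset X^\circ$. Since $X'$ is stable, (11) gives $H(\operatorname{ri}X')\subset\operatorname{cl}Y_{X'}$. The claim follows from (ii) for $X'$.

*Step 2: construction of $R$.* Properties (R1)–(R3) hold for $N=\{0\}$ and $R=F|_{X^\circ}$. Suppose that they hold for some pair $(N,R)$, and that $\operatorname{cl}\operatorname{epi}R$ has a recession direction $(d,0)$ with $d\notin N$. We construct a pair with the same properties for $N'=N+\mathbb Rd$.

The set $D$ is convex and relatively open, and $d$ is a recession direction of its closure. By (F2), $x+td\in D$ for $x\in D$ and $t\ge0$. By (2), $R(x+td)$ is $K$-decreasing in $t$.

We show that $\langle\bar w,R(x+td)\rangle$ is bounded below in $t$. Suppose that it tends to $-\infty$ for some $x\in D$. Any $z\in X^\circ$ can be written as $\theta x+(1-\theta)x'$ with $x'\in D$ and $\theta\in(0,1)$. Then

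$$R(z+\theta td)\preceq\theta R(x+td)+(1-\theta)R(x').$$

The left side lies in $Y$ and is $\preceq F(z)$. By (10), $g$ is unbounded below on $S(z)$. The midpoint of $z$ and any point of $S(z)$ lies in $S(z)\cap X^\circ$. Hence $g$ is unbounded below on $S(z)\cap X^\circ$, for every $z\in X^\circ$. We can thus choose successively $z_{k+1}\in S(z_k)\cap X^\circ$ with $g(z_k)\to-\infty$. This contradicts A1.

By (1), the limit

$$R'(x)=\lim_{t\to\infty}R(x+td)$$

therefore exists for all $x\in D+\mathbb Rd=X^\circ+N'$. The map $R'$ is $K$-convex and $N'$-invariant. It inherits (R1) and (R2), with $N'$ in place of $N$. It also satisfies (11), by (10) applied to $p=R(z+td)$.

To check (R3), fix $x\in X^\circ+N'$. If $(x+N')\cap X^\circ$ contains a singular point $z$, then $R'(x)=R'(z)\in Y$ by Step 1. Otherwise, (R1) and (R2) allow us to apply Lemma 4.2 to the constant sequence $p_k=R'(x)$. Again $R'(x)\in Y$.

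Each such extension increases $\dim N$. So the process stops after finitely many directions $d_1,\dots,d_\ell$, possibly none. Denote the successive maps by $R_0=F|_{X^\circ},R_1,\dots,R_\ell$ and their domains by $D_0,\dots,D_\ell$. From now on $R=R_\ell$ and $D=D_\ell=X^\circ+N$.

*Step 3: compactness.* Let $(d,-b)$, with $b\in K$, be a recession direction of $\operatorname{cl}\operatorname{epi}R$. Since $(0,b)$ is one too, so is $(d,0)$. The process has stopped, so $d\in N$. Then (2) gives $R(x)=R(x+d)\preceq R(x)-b$, and hence $b=0$. By (F2), the sets

$$Z_y=\{(x,p)\in\operatorname{cl}\operatorname{epi}R\mid x\in N^\perp,\ p\preceq y\}$$

are compact.

Let $p\in\operatorname{cl}Y_X$. By continuity of $F$, there are $p_j\to p$ and $z_j\in X^\circ$ with $F(z_j)\preceq p_j$. Let $q_j$ be the orthogonal projection of $z_j$ onto $N^\perp$. Then $(q_j,p_j)\in Z_{p+e}$ for large $j$. Passing to a subsequence, we obtain $q\in N^\perp$ with $(q,p)\in\operatorname{cl}\operatorname{epi}R$. This proves (R4). It also shows that the closed set $\operatorname{cl}Y_X\cap(y-K)$ lies in the projection of $Z_y$ onto $\mathbb R^m$. So (i) holds.

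*Step 4: proof of* (ii). Put $G_0=G$ and define successively

$$G_i(x)=\lim_{t\to\infty}G_{i-1}(x+td_i),\qquad x\in D_i .$$

To justify this, suppose that $G_{i-1}:D_{i-1}\to\operatorname{cl}Y_X$ is $K$-convex and $G_{i-1}\preceq R_{i-1}$. For $x\in D_{i-1}$ and $t\ge0$ we have $G_{i-1}(x+td_i)\preceq R_{i-1}(x)$. A convex function bounded above on $[0,\infty)$ is nonincreasing, so $G_{i-1}(x+td_i)$ is $K$-decreasing in $t$. It is bounded by (i), and hence converges. The limit map $G_i$ is $K$-convex, takes values in $\operatorname{cl}Y_X$, and satisfies $G_i\preceq R_i$.

We obtain a $K$-convex, $N$-invariant map $H=G_\ell:D\to\operatorname{cl}Y_X$ with $H\preceq R$ on $D$ and $H\preceq G$ on $X^\circ$. It suffices to prove that $H(z)\in Y$ for each $z\in X^\circ$.

Set $z_0=z$. Given $z_k\in D$, use (R4) to choose $q_k$ with

$$(q_k,H(z_k))\in\operatorname{cl}\operatorname{epi}R\subset\operatorname{cl}\operatorname{epi}H .$$

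Put $z_{k+1}=(z_k+q_k)/2$, which lies in $D$ by (F1). Convexity of the two closed epigraphs and (2) give

$$H(z_{k+1})\preceq H(z_k),\qquad R(z_{k+1})\preceq\tfrac12\big(R(z_k)+H(z_k)\big)\preceq R(z_k).$$

By induction on $k$,

$$R(z_k)\preceq H(z)+2^{-k}\big(R(z)-H(z)\big). \tag{12}$$

Since $R(z_k)\in Y$ and $R(z_k)\preceq R(z)\preceq F(z)$, (10) and (12) show that $H(z)\in\operatorname{cl}(F(S(z))+K)$. As $z\in X^\circ$ was arbitrary, $H$ satisfies (11).

There are now two cases. If some set $(z_k+N)\cap X^\circ$ contains a singular point, Step 1 gives $H(z_k)\in Y$. Then $H(z)\in Y$, because $H(z_k)\preceq H(z)$. Otherwise Lemma 4.2 applies to $p_k=R(z_k)$, by (R1) and (R2). It gives $\bar x$ with $F(\bar x)\preceq R(z_k)$ for all $k$, and (12) yields $F(\bar x)\preceq H(z)$. □

**Theorem 4.4.** *For a $K$-convex map $F:\mathbb R^n\to\mathbb R^m$, the following are equivalent:*

(a) *A1 holds;*

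(b) *$Y\cap(y-K)$ is compact for every $y\in\mathbb R^m$;*

(c) *$Y$ is closed and $F$ has a $K$-minimizer.*

**Proof.** Assume (a), and apply Proposition 4.3(i) to $X=\mathbb R^n$. Here $D=\mathbb R^n$. If $p\in\operatorname{cl}Y$, then (R4) and (2) give $R(q)\preceq p$ for some $q$. By (R3), $p\in Y$. So $Y$ is closed, and (b) follows.

Assume (b). If $\{y^k\}\subset F(\mathbb R^n)$ is $K$-decreasing, the sets $Y\cap(y^k-K)$ are nonempty, compact and nested. They have a common point, which gives (a). Every convergent sequence in $Y$ lies in some section, so $Y$ is closed. A minimizer of $\langle\bar w,\cdot\rangle$ on a nonempty section is the value of a $K$-minimizer, by (1). This gives (c).

Assume (c), and let $x^*$ be a $K$-minimizer. If a section were unbounded, (F2) would give a recession direction $-b$ of $Y$ with $b\in K\setminus\{0\}$. Then $F(x^*)-b\in Y$, which is impossible. So (b) holds. □

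**Corollary 4.5.** *Assume A1. There is $\bar\varepsilon\in(0,1]$, depending only on $F$, $C$ and $\bar w$, with the following property. If $0\le\varepsilon<\bar\varepsilon$, then $\varphi_\varepsilon(d)>0$ for every nonzero recession direction $d$ of $Y$, and the set $\{y\in Y\mid\varphi_\varepsilon(y-y^0)\le0\}$ is compact for every $y^0$.*

**Proof.** By Theorem 4.4 and (F2), $Y$ is closed and $\varphi$ is positive on the compact set of its unit recession directions. On that set $\varphi_\varepsilon\ge\varphi-2\Lambda\varepsilon$. This gives the first assertion, and the second follows from (F2). □

## 5. Convergence analysis: efficiency of the limit

If Algorithm D stops at iteration $k$, then $x^k$ minimizes $\langle w,F\rangle$ for some $w\in C_{\varepsilon_k}$. It is thus a weak $K$-minimizer, and a proper $K$-minimizer if $\varepsilon_k>0$. We now consider infinite runs.

**Lemma 5.1.** *For every $z\in\mathbb R^n$ and $l\le k$,*

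$$\|x^k-z\|^2+2\sum_{j=l}^{k-1}t_j\langle w^j,F(x^j)-F(z)\rangle\le\|x^l-z\|^2+\frac2\beta\big(g(x^l)-g(x^k)\big). \tag{13}$$

**Proof.** Convexity of $\langle w^j,F\rangle$ gives $\langle v^j,x^j-z\rangle\le-\langle w^j,F(x^j)-F(z)\rangle$. Since $t_j\le1$,

$$\|x^{j+1}-z\|^2\le\|x^j-z\|^2-2t_j\langle w^j,F(x^j)-F(z)\rangle+t_j\|v^j\|^2 .$$

Bound the last term by (5), and sum over $j$. □

The next result holds for every choice in step 2 and does not use A1.

**Proposition 5.2.** *Suppose that $\{F(x^k)\}$ has a cluster point in $Y$. Then $\{x^k\}$ converges to a weak $K$-minimizer $x^*$. Moreover:*

(i) *if $\inf_k\varepsilon_k>0$, then $x^*$ is a proper $K$-minimizer;*

(ii) *if $\sum_kt_k\varepsilon_k=\infty$, then $x^*$ is a $K$-minimizer.*

**Proof.** Let $y$ be any cluster point of $\{F(x^k)\}$. By (5) and (6),

$$g(x^k)\downarrow\langle\bar w,y\rangle,\qquad\langle w^j,F(x^j)-y\rangle\ge0\quad\text{for all }j. \tag{14}$$

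First take a cluster point $y\in Y$, and $z$ with $F(z)\preceq y$. All terms of the sum in (13) are then nonnegative, so $\{x^k\}$ is bounded. Let $x^*$ be one of its cluster points. Applying (14) to $y=F(x^*)$ and (13) to $z=x^*$, we get

$$\sup_{k\ge l}\|x^k-x^*\|^2\le\|x^l-x^*\|^2+\frac2\beta\big(g(x^l)-g(x^*)\big).$$

The right side tends to zero along a subsequence. Hence $x^k\to x^*$, and $\{v^k\}$ is bounded.

We claim that $\liminf\|v^k\|=0$. Otherwise $t_k\to0$, because $\sum t_k\|v^k\|^2<\infty$ by (5). For large $k$ the trial step $2t_k$ was then rejected, and (7) gives

$$\|v^k\|\le\frac{2\Lambda}{1-\beta}\,\omega_k(2t_k).$$

The right side tends to zero by continuity of $JF$ at $x^*$, a contradiction.

Let $\varepsilon_\infty=\inf_k\varepsilon_k$. By (3), along a subsequence we have $v^k\to0$ and $w^k\to w^*\in C_{\varepsilon_\infty}$. Then $JF(x^*)^tw^*=0$, so $x^*$ minimizes $\langle w^*,F\rangle$. As $w^*\in K^*\setminus\{0\}$, the point $x^*$ is a weak $K$-minimizer. If $\varepsilon_\infty>0$, then $w^*\in\operatorname{int}K^*$, which proves (i).

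For (ii), let $z\in S(x^*)$ and put $b=F(x^*)-F(z)\in K$. By (14), the definition of $C_{\varepsilon_j}$ and (1),

$$\langle w^j,F(x^j)-F(z)\rangle\ge\langle w^j,b\rangle\ge\varepsilon_j\kappa\|b\| .$$

Now (13) bounds $\|b\|\sum_{j<k}t_j\varepsilon_j$ independently of $k$. Therefore $b=0$. □

We can now prove the main result.

**Theorem 5.3.** *Let $F$ be $K$-convex and continuously differentiable, and assume A1. Run Algorithm D with Rule R, for any $x^0\in\mathbb R^n$, $\beta\in(0,1)$, $\eta>0$ and $\gamma\in[0,1]$. Then the method either stops at a proper $K$-minimizer or generates a sequence converging to a $K$-minimizer. For $\gamma=0$, the limit is a proper $K$-minimizer. In all cases (8) holds, and so*

$$F(x^k)\preceq F(x^j)+\eta e\qquad\text{for }j\le k .$$

**Proof.** The last assertion is Lemma 3.2, and finite termination was treated above. Suppose that the run is infinite.

All the values $F(x^k)$ lie in $Y\cap(F(x^0)+\eta e-K)$, which is compact by Theorem 4.4. By Proposition 5.2, $\{x^k\}$ converges to some $x^*$. Consequently $\{r_k\}$ and $\{s_k\}$ are bounded, and

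$$\lambda_\infty:=\inf_k\lambda_k>0 .$$

If $\gamma=0$ or $\sum t_k<\infty$, then $\inf\varepsilon_k>0$, and $x^*$ is a proper $K$-minimizer by Proposition 5.2(i). Otherwise

$$\sum_kt_k\varepsilon_k\ge\lambda_\infty\sum_k\frac{T_{k+1}-T_k}{(1+T_k)^\gamma}\ge\lambda_\infty\int_0^\infty\frac{dT}{(1+T)^\gamma}=\infty,$$

and Proposition 5.2(ii) applies. □

**Remark 1.** Under A1, the hypothesis of Proposition 5.2 also holds for any nonincreasing sequence with $\inf\varepsilon_k<\bar\varepsilon$. This follows from (6) and Corollary 4.5. The case $\varepsilon_k\equiv0$ recovers [10, Theorem 6.3].

**Remark 2.** A given point $x$ that is not $K$-critical can be strictly improved by the limit. One step with $\varepsilon=0$ produces $x^0$ with $\varphi(F(x^0)-F(x))<0$. Start from $x^0$ with $0<\eta<-\varphi(F(x^0)-F(x))$. By Lemma 3.2, all the iterates and their limit have values $\prec F(x)$.

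## 6. Convergence analysis: rates

In this section the hypotheses of Theorem 5.3 hold, the run is infinite, and $JF$ is locally Lipschitz. The constants may depend on the problem, the parameters and the run.

The segments $[x^k,x^k+v^k]$ lie in a ball on which $JF$ has some Lipschitz constant $L>0$. Thus $\omega_k(t)\le Lt\|v^k\|$ for $t\le1$, and (7) gives

$$t_k\ge\underline t:=\min\Big\{1,\frac{1-\beta}{4\Lambda L}\Big\}. \tag{15}$$

The convex rates of [8,16] bound the improvement that is still available in all the objectives simultaneously. The next theorem bounds the improvement available in *any* objective without worsening the others.

**Theorem 6.1.** *Let $\gamma<1$. There is $c>0$ such that*

$$\|F(x^k)-F(z)\|\le\frac{c\,(1+\|z-x^0\|^2)}{k^{1-\gamma}}\qquad\text{for all }k\ge1\text{ and }z\in S(x^k).$$

*If $S(x^0)$ is bounded, the distance from $F(x^k)$ to the set of values of $K$-minimizers is $O(k^{\gamma-1})$. In particular, it is $O(1/k)$ for $\gamma=0$.*

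**Proof.** Put $b=F(x^k)-F(z)\in K$. For $j<k$, (6) and (1) give $\langle w^j,F(x^j)-F(z)\rangle\ge\varepsilon_j\kappa\|b\|$. Also $1+T_j\le k$, so $t_j\varepsilon_j\ge\underline t\,\lambda_\infty k^{-\gamma}$. By (13),

$$2\kappa\,\underline t\,\lambda_\infty k^{1-\gamma}\|b\|\le\|x^0-z\|^2+\frac2\beta\big(g(x^0)-g(x^*)\big).$$

This proves the first assertion.

By Lemma 3.2, every $S(x^k)$ is contained in $\{z\mid\varphi(F(z)-F(x^0))\le\eta\}$. If $S(x^0)$ is bounded, this set is bounded by (F3). A minimizer of $g$ on the compact set $S(x^k)$ is a $K$-minimizer, and we apply the first assertion to it. □

**Theorem 6.2.** *Let $\gamma=0$, and assume one of the following:*

(a) *$\langle\hat w,F\rangle$ is strongly convex for some $\hat w\in K^*$;*

(b) *the components of $F$ are polynomials of degree at most two, and $\eta<2\bar\varepsilon$, with $\bar\varepsilon$ as in Corollary 4.5.*

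*Then $\|x^k-x^*\|=O(q^k)$ for some $q\in(0,1)$.*

**Proof.** Put $h^k=x^k-x^*$. We first show that there is $\mu>0$ such that

$$g(x^*)-g(x^k)+\langle\nabla g(x^k),h^k\rangle\ge\mu\|h^k\|^2\qquad\text{for all }k. \tag{16}$$

In case (a), $\bar w-\theta\hat w\in K^*$ for small $\theta>0$. So $g$ is strongly convex, and (16) holds.

In case (b), write $F(x)=F(0)+Ax+Q(x,x)$, with $Q$ symmetric and bilinear. The left side of (16) equals $\langle\bar w,Q(h^k,h^k)\rangle$. If no $\mu$ exists, there are indices $k_i$ with $h^{k_i}\neq0$ such that $d_i=h^{k_i}/\|h^{k_i}\|$ converges to a unit vector $d$ with $\langle\bar w,Q(d,d)\rangle=0$.

Since $Q(d,d)\in K$, (1) gives $Q(d,d)=0$. The forms $\langle w,Q\rangle$, $w\in K^*$, are positive semidefinite, so $Q(d,\cdot)=0$. Hence $JF(x)d=Ad$ for all $x$, and $-Ad$ is a recession direction of $Y$.

By $K$-convexity, $-JF(x^k)h^k\preceq F(x^*)-F(x^k)$. Together with (3) and (6), this gives $\varphi_{\varepsilon_0}(-JF(x^{k_i})d_i)\le0$. The Jacobians are bounded along the sequence, so in the limit $\varphi_{\varepsilon_0}(-Ad)\le0$. As $\varepsilon_0\le\eta/2<\bar\varepsilon$, Corollary 4.5 forces $Ad=0$. Then every $v^k$, and therefore every $h^k$, is orthogonal to $d$. This contradicts $d_i\to d$, and (16) is proved.

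Now define $\delta_k=-\varphi_{\varepsilon_k}(F(x^*)-F(x^k))$, which is nonnegative by (6). By (3), sublinearity and (5),

$$\delta_{k+1}\le-\varphi_{\varepsilon_k}\big(F(x^*)-F(x^{k+1})\big)\le\delta_k-\tfrac\beta2t_k\|v^k\|^2 .$$

The function $\langle w^k,F\rangle-\varepsilon_kg$ is convex, and $\varepsilon_k\ge\lambda_\infty$. So (16) gives

$$\langle v^k,h^k\rangle\le\langle w^k,F(x^*)-F(x^k)\rangle-\lambda_\infty\mu\|h^k\|^2\le-\delta_k-\lambda_\infty\mu\|h^k\|^2 .$$

Set $E_k=\|h^k\|^2+(2/\beta)\delta_k$. Expanding $\|h^k+t_kv^k\|^2$, and using the last two displays and (15), we obtain

$$E_{k+1}\le E_k-2t_k\lambda_\infty\mu\|h^k\|^2-2t_k\delta_k\le\big(1-\underline t\min\{2\lambda_\infty\mu,\beta\}\big)E_k .\qquad\square$$

For $K=\mathbb R^m_+$, condition (a) holds as soon as one objective is strongly convex. This does not suffice for linear convergence of the undilated method. Take $F(x)=(x^4/4,(x+1)^2/2)$, the canonical basis as $C$, and $x^0\in(0,1)$. The exact iteration is $x^{k+1}=x^k-t_k(x^k)^3$, which converges to $0$ with $x^{k+1}/x^k\to1$.

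## 7. Exact descent and efficiency

In this section $K=\mathbb R^2_+$, $C$ is the canonical basis and $\bar w=(1/2,1/2)$. All the examples have bounded sublevel sets, so they satisfy A1.

We first show that the allowance $\eta$ cannot be removed. It does not help to admit arbitrary $K$-descent directions, as in the generic scheme [10, Algorithm 1]. Nor does it help to continue past critical points with monotone, scalarization compatible steps.

**Proposition 7.1.** *Let $\beta\in(0,1)$, and let $F:\mathbb R^2\to\mathbb R^2$ be given by*

$$F(x)=\Big(\tfrac12\operatorname{dist}(x_1,[1,2])^2,\ \tfrac14\|x\|^2\Big).$$

*The point $x^0=(2+\beta,2+\beta)$ is not $K$-critical. A finite or infinite sequence $x^{k+1}=x^k+t_kv^k$ starting at $x^0$ stays at distance at least $1/2$ from every $K$-minimizer in each of the following cases:*

(i) *for all $k$, $t_k>0$, $JF(x^k)v^k\prec0$ and $F(x^{k+1})\preceq F(x^k)+\beta t_kJF(x^k)v^k$;*

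(ii) *for all $k$, $t_k\in[0,1]$, $v^k$ is scalarization compatible and $F(x^{k+1})\preceq F(x^k)$.*

**Proof.** The vector $v=(-1,0)$ satisfies $JF(x^0)v\prec0$. Comparison with $(x_1,0)$ and with $(1,0)$ shows that every $K$-minimizer has $x_2=0$ and $x_1\le1$.

(i) Suppose that $x_1^k=2+s$ with $0<s\le\beta$. Then $v_1^k<0$, and the Armijo inequality for $F_1\ge0$ gives $0\le s^2/2+\beta s\,t_kv_1^k$. Hence $t_kv_1^k\ge-1/2$, and $3/2<x_1^{k+1}<2+s$. If $x_1^{k+1}\le2$, then $\nabla F_1(x^{k+1})=0$ and no further step is possible. So $x_1^k>3/2$ throughout.

(ii) We prove by induction that $x_2^k\ge x_1^k\ge1$. Write

$$x^{k+1}=x^k-p\nabla F_1(x^k)-q\nabla F_2(x^k),\qquad p,q\ge0,\quad p+q\le1 .$$

If $x_1^k>2$, then $x_1^{k+1}$ is a convex combination of $x_1^k$, $2$ and $x_1^k/2$, so it is at least $1$. If $x_1^k\in[1,2]$, monotonicity forces $F_1(x^{k+1})=0$, and again $x_1^{k+1}\ge1$. In both cases

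$$x_1^{k+1}\le(1-q/2)x_1^k\le(1-q/2)x_2^k=x_2^{k+1}.\qquad\square$$

On this same problem, Algorithm D with Rule R and $\gamma=0$ reaches a proper $K$-minimizer either in finitely many steps or at a linear rate, for every $\eta>0$.

**Example 7.2** (*The divergence condition in Proposition 5.2 is sharp*). Let $F(x)=\frac12(x_1^2,\,x_1^2+x_2^2)$, whose only $K$-minimizer is the origin. Let $x_2^0\ne0$ and $\varepsilon_k>0$, and take the direction of minimal norm in step 4. This is $v^k=-(x_1^k,\varepsilon_kx_2^k/2)$, so

$$x_2^k=x_2^0\prod_{j<k}(1-t_j\varepsilon_j/2).$$

The run is infinite and bounded. Its limit is efficient if and only if $\sum t_k\varepsilon_k=\infty$.

**Example 7.3** (*No fixed dilation works for all problems*). We rescale an example from [10, Section 5]. Given $\varepsilon\in(0,1/2]$, let $F(x)=(4x/\varepsilon,\sqrt{1+x^2})$ on $\mathbb R$. For every $w\in C_\varepsilon$, the derivative of $\langle w,F\rangle$ is at least $1$ everywhere. With $\varepsilon_k\equiv\varepsilon$ the iterates are therefore unbounded, since otherwise the proof of Proposition 5.2 would produce a minimizer of such a function.

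## 8. Final remarks

Under the hypotheses of [10, Theorem 6.3], we have obtained full convergence of an explicit steepest descent method to a properly efficient point. This required a change in the method: exact monotonicity of the values is replaced by the bound (8), with $\eta>0$ arbitrary. By Proposition 7.1, some such change is necessary for Armijo-type $K$-descent methods, and for scalarization compatible methods with steps at most one.

The vector $\bar w$ does not act as a fixed weighting of the objectives. The function $\langle\bar w,F\rangle$ may have no minimizer, and the weight supporting the limit is found by the iteration.

Theorem 4.4 is independent of the algorithm. It shows that, for $K$-convex maps on $\mathbb R^n$, assumption A1 consists of the existence of a solution together with closedness of $F(\mathbb R^n)+K$. It may therefore be useful for other methods whose values are not exactly monotone. Its proof relies on the finite dimension of the domain. We leave open whether Theorem 5.3 has a counterpart in Hilbert spaces under A1 alone.
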